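# On the Cost of a Deadline in Fixed-Price Marketing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller of a good with positive network externalities gives it to some buyers, posts one price in $[0,1]$, and collects revenue as purchases spread round by round. We ask what she loses if only the first $T$ rounds count, in the concave-influence model of Mirrokni, Roch and Sundararajan [11]. Suppose that the inherent valuations are independent and have hazard rate at most that of the uniform distribution on $[0,1]$, as they do in [11]. Then on every network $T$ rounds yield a fraction $T/(T+1)^{1+1/T}$ of the optimal revenue without a deadline. This fraction is exact for every $T$ when the influence weights may be correlated, and a loss of $(1-o(1))\ln T/T$ is unavoidable even for deterministic weights. The hazard condition is also necessary: for every distribution that violates it, there are networks on $n$ buyers where $n^{\Omega(1)}$ rounds still lose a constant fraction of the revenue.

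## 1 Introduction

Word of mouth takes time. A player who receives a free copy of a game persuades her friends, who later persuade theirs. A messaging service reaches one office only after it has taken over another. The seller, meanwhile, has a holiday season to meet or a successor product on the way, and a sale at the end of a very long chain of recommendations is of little use to her.

Mirrokni, Roch and Sundararajan [11] study *fixed-price marketing*, in which the seller hands out free copies and then charges everybody else the same price. They give two algorithms. The analysis of the first counts only one round of purchases. The second has a better guarantee, but it counts the entire cascade, which may last as many rounds as there are buyers.

We ask what lies between these two cases: *How much of the optimal revenue can a seller collect in $T$ rounds?* There are two difficulties. The network is arbitrary and directed, so it may contain long chains that a few extra gifts cannot shorten. Also, a purchase may result from the accumulated influence of many earlier ones, so its date cannot be read off a single path.

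**Our Results.** Normalize prices to lie in $[0,1]$. The answer depends on whether the inherent valuations satisfy a *hazard bound*: the hazard rate at $z$ is at most $1/(1-z)$. All distributions allowed in the main theorem of [11] satisfy it.

Under the hazard bound, $T$ rounds always yield a fraction
$$\rho_T=\frac{T}{(T+1)^{1+1/T}}=1-\frac{\ln T+O(1)}{T}$$
of the optimal revenue (Theorem 1). Thus $O(\epsilon^{-1}\log\epsilon^{-1})$ rounds give a $1-\epsilon$ fraction, whatever the size and shape of the network. The seller only has to cap her price at $(T+1)^{-1/T}$. The constant $\rho_T$ is best possible for every $T$, by an example with correlated random weights. For deterministic weights the worst-case loss has the same leading term (Theorem 2).

The main technical step is Proposition 1. Under the hazard bound, a buyer who eventually buys at price $p$ waits more than $t$ rounds with probability at most $p^t$, even conditioned on the final set of owners. This conditioning is what makes an induction possible.

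The hazard bound cannot be weakened (Theorem 3). For *every* distribution that violates it, there are networks with identically distributed valuations on which polynomially many rounds still lose a constant fraction of the revenue. So for each distribution, the worst-case number of rounds needed to approach the optimum is either independent of $n$ or polynomial in $n$.

**More Related Work.** Marketing with an initial set of free copies was studied by Hartline, Mirrokni and Sundararajan [6], whose seller controls the order of sales. The algorithm of [11] rests on the submodularity of the final spread in the general threshold model [7,14]. That property concerns the end of the cascade, and we do not use it.

Deadlines have been considered for influence maximization without prices. Chen, Lu and Zhang [3] approximate the best seed set for a given deadline, and Goyal et al. [4] minimize the time needed to reach a given coverage. They compare an algorithm with the optimum of the same timed problem, whereas we compare the timed optimum with the untimed one.

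Closest in spirit are the waiting-time bounds of Kreindler and Young [9] for regular networks and of Arieli et al. [1] for general ones, which also do not depend on the size of the network. There, agents revise their choices repeatedly under fresh noise, and the goal is to reach a prescribed share of the population. Here each valuation is drawn once, and the benchmark is everything the cascade would ever reach.

Our proofs borrow several ideas. The hazard bound is an analogue of the sublinear growth condition for reaction-diffusion fronts that goes back to [8]. Theorem 3 adapts the counting argument behind Morris's bound of $\frac12$ on the contagion threshold [13]. It also uses a phenomenon known from the maximum acyclic subgraph problem [2,5]: a graph with edges at many scales can be acyclic and yet look undirected to every coarse ordering.

## 2 Model

A seller has an unlimited supply of a good that costs nothing to produce. She faces a set $V$ of $n$ buyers.

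**Externality Model.** We use the graph model with concave influence of [11]. When the set of owners is $S$, buyer $i\notin S$ has value
$$v_i(S)=\omega_i+f_i\Big(\sum_{j\in S}w_{ij}\Big).$$
Here $f_i:\mathbb R_+\to\mathbb R_+$ is non-decreasing and concave with $f_i(0)=0$. The *inherent valuations* $\omega_i\ge0$ are independent, and we write $\bar G_i(z)=\mathbb P[\omega_i\ge z]$. The weights $w_{ij}\geq 0$ are independent of the valuations and may have any joint distribution. The analysis in [11] conditions on the weights and allows the same generality. Prices lie in $[0,1]$, so truncating values at $1$ would change no decision.

**Marketing with a Deadline.** Before seeing the valuations or the weights, the seller chooses a set $A$ to receive the good for free and a price $p\in[0,1]$. The owners after round $t$ are given by $A_0=A$ and
$$A_t=A_{t-1}\cup\{i\notin A_{t-1}:v_i(A_{t-1})\ge p\}.$$
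Let $A_\infty$ be the final set. The revenues with and without a deadline are
$$Y^T_p(A)=p\,\mathbb E|A_T\setminus A|,\qquad Y_p(A)=p\,\mathbb E|A_\infty\setminus A|.$$
Their suprema over $(A,p)$ are $\mathrm{OPT}_T$ and $\mathrm{OPT}$.

**The Hazard Bound.** A distribution on $\mathbb R_+$ satisfies the *hazard bound* if
$$z\mapsto \frac{\bar G(z)}{1-z}\quad\text{is non-decreasing on }[0,1).\tag{1}$$
For a distribution with density $g$, this says that $g(z)/\bar G(z)\le 1/(1-z)$ almost everywhere on $(0,1)$. The uniform distribution on $[0,1]$ meets it with equality. Every non-decreasing density on $(0,1)$ satisfies it, because the ratio in (1) is then the average of the density over $(z,1)$. So do some decreasing densities, such as the exponential with mean $1$.

## 3 The Cost of a Deadline

In this section we assume the hazard bound. We begin with a case in which the cascade is a breadth-first search, then treat the general model, and finally turn to deterministic weights.

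**A Simple Special Case.** Let the valuations be uniform on $[0,1]$, let $f_i(x)=x$, and fix weights in $\{0,1\}$. A buyer then buys in the first round if $\omega_i\ge p$, and otherwise one round after her first in-neighbor becomes an owner. If $i$ buys later than round $t$, then at least $t$ buyers, counting $i$, lie within distance $t-1$ upstream of $i$. All of them must have valuation below $p$, which has probability at most $p^t$. So at any price bounded away from $1$, spontaneous purchases cut long chains short.

**The General Case.** The same rate holds when influence accumulates. It also holds relative to the probability of buying at all, which gives a multiplicative guarantee.

**Theorem 1 (Cost of a Deadline).** *Assume that every inherent valuation satisfies the hazard bound. For every strategy $(A,p)$, every $\theta\in[0,1]$ and every $T\ge1$,*
$$Y^T_{\min\{p,\theta\}}(A)\ \ge\ \theta(1-\theta^T)\,Y_p(A).\tag{2}$$
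*Taking $\theta=(T+1)^{-1/T}$ gives $\mathrm{OPT}_T\ge\rho_T\,\mathrm{OPT}$. When the weights may be correlated, $\rho_T$ cannot be improved for any $T$, even with uniform valuations and linear $f_i$.*

For instance, $\rho_1=\frac14$, $\rho_{10}\approx0.715$ and $\rho_{100}\approx0.945$. The cap $\theta$ does not depend on the network, so it can be applied to the output of any algorithm. In particular, under the assumptions of [11], their $\frac12$-approximation can be made to earn $(\frac12-\epsilon)\mathrm{OPT}$ within $O(\epsilon^{-1}\log\epsilon^{-1})$ rounds.

*Proof.* We use two propositions.

**Proposition 1 (Geometric Delays).** *Assume the hazard bound and condition on the weights. For every strategy $(A,p)$, every set $W\supseteq A$, every $i\in W$ and every $t\ge0$,*
$$\mathbb P[A_\infty=W,\ i\notin A_t]\le p^t\,\mathbb P[A_\infty=W].$$

**Proposition 2 (A Tight Market).** *For each $n\ge 2$ there is a market with uniform valuations and linear $f_i$ in which, uniformly over all strategies,*
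$$Y^T_p(A)/n=\vartheta(1-\vartheta^T)+O(T^2/n),\qquad\text{where }\vartheta=p\,(1-|A|/n).$$

Let $p'=\min\{p,\theta\}$, so that $\theta p\le p'\le\theta$. Apply Proposition 1 at price $p'$, sum over $W$ and $i\in W\setminus A$, and average over the weights. This gives $Y^T_{p'}(A)\ge(1-\theta^T)Y_{p'}(A)$. Lowering the price can only enlarge $A_\infty$, so $Y_{p'}(A)\ge\theta Y_p(A)$. This proves (2). The maximum of $\theta(1-\theta^T)$ is $\rho_T$, attained at $\theta=(T+1)^{-1/T}$.

In the market of Proposition 2, $\mathrm{OPT}_T/n\to\rho_T$ for every fixed $T$. Since $\mathrm{OPT}_{T'}\le \mathrm{OPT}\le n$ for all $T'$ and $\rho_{T'}\to1$, we also have $\mathrm{OPT}/n\to1$. Hence $\mathrm{OPT}_T/\mathrm{OPT}\to\rho_T$. ∎

*Remark 1.* By Proposition 1, the whole cascade is over after $t$ rounds with probability at least $1-np^t$. So under the hazard bound, at any fixed price below $1$, it lasts $O(\log n)$ rounds with high probability on every network.

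*Remark 2.* Suppose instead that revenue from round $t$ is discounted by $\gamma^{t-1}$, where $0<\gamma<1$. The discounted revenue is $(1-\gamma)\sum_{T\ge1}\gamma^{T-1}Y^T_p(A)$. By (2), the seller can keep a fraction
$$\max_{\theta\in[0,1]}\frac{\theta(1-\theta)}{1-\gamma\theta}=\frac1{(1+\sqrt{1-\gamma})^2}$$
of $\mathrm{OPT}$. Proposition 2 shows that this is also exact.

*Proof.* (of Proposition 1) Assume $p<1$, as otherwise there is nothing to prove. For $A\subseteq W\subseteq V$, let $A^W_t$ be the cascade in which only the buyers of $W$ are present. It depends only on the valuations in $W$, and it grows with $W$. Let $E_W$ be the event that $A^W_\infty=W$.

Call $B\subseteq W$ *closed in $W$* if $v_j(B)<p$ for all $j\in W\setminus B$. Values are monotone, so a cascade in $W$ that starts inside a closed set never leaves it. It follows that, for $A\subseteq B\subseteq W$,
$$\{A^W_\infty=B\}=E_B\cap\{B\text{ is closed in }W\}.\tag{3}$$
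We need two lemmas.

**Lemma 1.** *Let $i\in W\setminus A$ and $A\subseteq B\subseteq W\setminus\{i\}$. There is an event $D$, determined by the valuations in $W\setminus(B\cup\{i\})$, such that*
$$E_W\cap\{A^{W\setminus\{i\}}_\infty=B\}=E_B\cap\{v_i(B)\ge p\}\cap D.$$

*Proof.* Let $D$ be the event that $B$ is closed in $W\setminus\{i\}$ and that the cascade in $W$ started from $B\cup\{i\}$ reaches all of $W$. Neither condition involves the valuations in $B\cup\{i\}$.

Suppose the left side holds. Then (3) gives $E_B$ and the first condition of $D$. By $E_W$, the set $B$ is not closed in $W$, so $v_i(B)\ge p$. The second condition of $D$ follows from $E_W$, because $B\cup\{i\}\supseteq A$.

Suppose the right side holds. Then (3) gives $A^{W\setminus\{i\}}_\infty=B$. The set $A^W_\infty$ is closed in $W$ and contains $B$, so it contains $i$. By the second condition of $D$ it is all of $W$. ∎

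**Lemma 2.** *For all $t\ge0$, all $W\supseteq A$ and all $i\in W$,*
$$\mathbb P[E_W,\ i\notin A^W_t]\le p^t\,\mathbb P[E_W].$$

*Proof.* We use induction on $t$, for all $W$ and $i$ at once. The claim is trivial if $t=0$ or $i\in A$. Otherwise fix $B$ and $D$ as in Lemma 1, and set
$$\phi(S)=\min\Big\{p,\ f_i\Big(\sum_{j\in S}w_{ij}\Big)\Big\},\qquad x=\phi(B),\qquad X=\phi(A^B_{t-1}).$$
Then $0\le X\le x\le p$, and $X$ depends only on the valuations in $B$. Since $\omega_i\geq0$, we have $v_i(S)\ge p$ if and only if $\omega_i\ge p-\phi(S)$.

We first bound the influence $x-X$ that has not yet arrived. The function $\phi$ is monotone and submodular with $\phi(\emptyset)=0$. Order $B$ arbitrarily, and let $d_j\ge0$ be the marginal value of $j$ with respect to its predecessors. Then $\sum_{j\in B}d_j=x$, and submodularity gives $\phi(S)\ge\sum_{j\in S}d_j$ for all $S\subseteq B$. By the induction hypothesis for the set $B$,
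$$\mathbb E[(x-X)\mathbf 1_{E_B}]\le\sum_{j\in B}d_j\,\mathbb P[E_B,\ j\notin A^B_{t-1}]\le p^{t-1}x\,\mathbb P[E_B].\tag{4}$$

Next, apply (1) at the points $p-x\le p-X<1$. It gives $\bar G_i(p-X)\ge\frac{1-p+X}{1-p+x}\,\bar G_i(p-x)$, and therefore
$$\mathbb P\big[p-x\le\omega_i<p-X\ \big|\ (\omega_j)_{j\in B}\big]\le\frac{x-X}{1-p+x}\,\bar G_i(p-x).\tag{5}$$

If $i\notin A^W_t$ then $\omega_i<p-X$, because $A^B_{t-1}\subseteq A^W_{t-1}$. The three events on the right side of Lemma 1 depend on disjoint sets of valuations. So (4) and (5) give
$$
\begin{aligned}
\mathbb P\big[E_W,\ A^{W\setminus\{i\}}_\infty=B,\ i\notin A^W_t\big]
&\le\frac{p^{t-1}x}{1-p+x}\;\mathbb P[E_B]\;\bar G_i(p-x)\;\mathbb P[D]\\
&=\frac{p^{t-1}x}{1-p+x}\;\mathbb P\big[E_W,\ A^{W\setminus\{i\}}_\infty=B\big].
\end{aligned}
$$
Finally, $x/(1-p+x)\le p$ because $x\le p$. Summing over $B$ completes the induction. ∎

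By (3), the event $\{A_\infty=W\}$ is the intersection of $E_W$ with an event determined by the valuations outside $W$. Since $A_t\supseteq A^W_t$, Proposition 1 follows from Lemma 2. ∎

*Proof.* (of Proposition 2) Each buyer $i$ independently picks a uniformly random adviser $\pi(i)\ne i$. Set $w_{i\pi(i)}=1$, set all other weights to $0$, and let $f_i(x)=x$. For $t\ge1$, we have $i\in A_t$ if and only if $i\in A$, or $\omega_i\ge p$, or $\pi(i)\in A_{t-1}$.

Let $i_0$ be a uniformly random buyer and $i_k=\pi(i_{k-1})$. Then $i_0\notin A_T$ if and only if none of $i_0,\dots,i_T$ is in $A$ and all of $i_0,\dots,i_{T-1}$ have valuation below $p$. The buyers $i_0,\dots,i_T$ are distinct with probability $1-O(T^2/n)$, and given this they form a uniformly random sequence of distinct buyers. The same is true of $T+1$ independent uniform buyers. So, with $a=|A|/n$,
$$\mathbb P[i_0\in A_T\setminus A]=(1-a)-(1-a)^{T+1}p^T+O(T^2/n).$$
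Multiplying by $p$ gives the claim. ∎

**Deterministic Weights.** In the market above, the seller cannot see the chains. On a known path she could give the good to every $(T+1)$-st buyer and lose only $O(1/T)$ of her revenue. One might therefore expect the logarithm to disappear when the weights are known. It does not.

**Theorem 2 (Known Networks).** *For every large $T$ there is a market with uniform valuations, linear $f_i$ and deterministic weights in which*
$$\mathrm{OPT}_T\le\Big(1-\frac{\ln T-3\ln\ln T-O(1)}{T}\Big)\mathrm{OPT}.$$

*Proof.* Let $K=\lceil\ln^2T\rceil$ and $L=\lceil T/K\rceil$. The market has $m$ chains of $L$ buyers, each running from a *head* to a *tail*. Every non-head puts weight $1$ on her predecessor, every head puts weight $1/m$ on each of the $m$ tails, and $f_i(x)=x$. We let $m\to\infty$ with $T$ fixed, and put $\delta=m^{-1/3}$.

*Without a deadline.* Take $A=\emptyset$ and $p=1-2\delta$. By Hoeffding's inequality on a grid of mesh $\delta/2$, the following holds with probability $1-o(1)$: for all $z\in[0,1]$, at least a fraction $z-\delta$ of the heads have valuation at least $1-z$.

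Let $x$ be the fraction of heads who eventually buy. Their entire chains buy, so every head with valuation at least $1-(x+2\delta)$ buys. If $x+2\delta\le1$, this gives $x\ge x+\delta$, which is absurd. Hence $x>1-2\delta$, and $\mathrm{OPT}=(1-o(1))n$.

*With a deadline.* Fix $(A,p)$. Let $\lambda=1-p$, and let $q$ be the fraction of chains that meet $A$. Call a chain *clean* if it avoids $A$ and all its non-heads have valuation below $p$. Put $\kappa=(1-q)(1-\lambda)^{L-1}$. As before, with probability $1-o(1)$ uniformly in the strategy, for all $z\le1$ at least a fraction $\kappa z-\delta$ of the chains are clean and have a head with valuation below $z$. Assume this event.

Let $u_k$ be the fraction of chains that are clean and whose head is not in $A_{kL}$. Then $u_0\ge\kappa-\delta$. In a clean chain nobody buys before the head, and the tail buys $L-1$ rounds after her. So the influence on a head up to round $(k+1)L$ is at most $1-u_k$, and heads with valuation below $u_k-\lambda$ do not buy by then. Hence $u_{k+1}\ge\kappa u_k-\lambda-\delta$, and
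$$u_K\ge\kappa^{K+1}-K\lambda-o(1).$$
Since $KL\ge T$, these $u_Km$ chains pay nothing before the deadline. Also $|A|\ge qm$. Writing $Y^T_p(A)=(1-\ell/T)n$, we obtain
$$1-\ell/T\le(1-\lambda)(1-q/L),\qquad \kappa^{K+1}\le \ell/T+K\lambda+o(1).\tag{6}$$

We may assume $\ell\le\ln T$. The first inequality in (6) gives
$$\lambda\le\ell/T,\qquad q\le L\ell/T=O(1/\ln T),\qquad \lambda+q/L\le\ell/T+(\ell/T)^2.$$
Since $(K+1)L=T(1+O(1/\ln^2T))$, it follows that
$$-\ln\kappa^{K+1}\le(K+1)L\,(\lambda+q/L)\,\big(1+O(1/\ln T)\big)\le\ell+O(1).$$
The second inequality in (6) gives $\kappa^{K+1}\le(K+2)\ln T/T$ for large $m$. Together these yield $\ell\ge\ln T-3\ln\ln T-O(1)$. ∎

## 4 Necessity of the Hazard Bound

In this section we show that any violation of (1) makes some markets slow, however the seller chooses her gifts and her price.

**Theorem 3 (Slow Markets).** *Let $G$ be any distribution on $\mathbb R_+$ that violates the hazard bound. There are a constant $c=c(G)>0$ and arbitrarily large markets, with deterministic weights and all valuations drawn from $G$, in which*
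$$\mathrm{OPT}_T\le(1-c)\,\mathrm{OPT}\qquad\text{for all }T\le n^c.$$

*Remark 3.* The density $2(1-z)$ on $[0,1]$ has a monotone hazard rate and violates (1). So the relaxation to monotone hazard rates proposed in [11] admits slow markets. This concerns time only, and does not decide the approximation question asked there. By rescaling, if prices range over $[0,M]$ then $1-z$ becomes $M-z$ in (1). Uniform valuations on $[0,1]$ satisfy this condition exactly when $M\le1$, so the price range used in [11] lies at the transition.

*Proof.* For $x\ge0$ let $Q(x)=\mathbb P[\omega\ge1-x]$, the probability of buying at price $1$ under influence $x$. The function $Q$ is non-decreasing and right-continuous, and $Q(x)=1$ for $x\ge1$.

Since (1) fails, there is an $x_0\in(0,1)$ such that the supremum $\sigma$ of $Q(x)/x$ over $[x_0,1]$ exceeds $Q(x_0)/x_0$. By upper semicontinuity the supremum is attained, say at $x_*$. Note that $\sigma\ge Q(1)=1$. Put
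$$y_*=Q(x_*)=\sigma x_*,\qquad b=\tfrac13\big(\sigma x_0-Q(x_0)\big)>0,\qquad y_0=Q(x_0)+b.$$
Then
$$Q(x)\le\sigma x\ \text{ for all }x\ge x_0,\qquad y_0+2b=\sigma x_0\le y_*\le1.\tag{7}$$
Let $\alpha=b^3/6$. Using right-continuity, fix $\epsilon>0$ such that
$$2\sigma\epsilon\le b^2/16,\qquad(1-\alpha)\,Q(x_*+\epsilon)<y_*.\tag{8}$$

*The market.* There are $m$ *cells* of $m$ buyers each, where $m\to\infty$. Let $H_m=\sum_{k=1}^m1/k$, and define an $m\times m$ matrix by
$$P_{kl}=\frac1{H_m\,(k-l)}\ \text{ for }l<k,\qquad P_{kl}=0\ \text{ otherwise}.$$
Its row and column sums are at most $1$. A buyer in cell $k$ puts weight $P_{kl}/m$ on each buyer in cell $l$, and has influence function
$$f(u)=\min\{x_*,\ (1+\epsilon)u/\sigma\}.$$
If a fraction $y_l$ of each cell $l$ owns the good, the influence on cell $k$ is $f((Py)_k)$.

To discourage low prices, we add one *hub* and $Nm^2$ *fans*, where $N=\lceil1/\epsilon\rceil$. Each fan puts weight $1$ on the hub and has $f_i(u)=u$. All other weights are $0$. Thus $n=(N+1)m^2+1$.

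Let $\delta=m^{-1/3}$. Call the valuations *typical* if, in every cell and for every $x\ge0$, the fraction of buyers with $\omega\ge1-x$ is within $\delta$ of $Q(x)$. The Dvoretzky–Kiefer–Wolfowitz inequality [10] states that the empirical distribution function of $m$ independent samples is uniformly within $\delta$ of the true one, except with probability $2e^{-2m\delta^2}$. So the valuations are typical with probability $1-o(1)$.

**Proposition 3 (No Deadline).** $\mathrm{OPT}\ge(N+y_*-o(1))\,m^2$.

**Proposition 4 (Polynomial Deadline).** *There is a constant $c'>0$ such that $\mathrm{OPT}_T\le(N+y_*-c')\,m^2$ for all large $m$ and all $T\le m^{b^2/10}$.*

Since $N$ is a constant and $n\le m^3$ for large $m$, the theorem follows from these two propositions. ∎

*Proof.* (of Proposition 3) Give the good to the hub and to all cells $k\le m/\ln m$, and set $p=1$. All fans buy. Suppose the valuations are typical, and let $y_k$ be the final fraction of owners in cell $k$. We show by induction on $k$ that $y_k\ge y_*-\delta$.

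This is clear for $k\le m/\ln m$. For larger $k$, row $k$ of $P$ sums to at least $\ln k/(1+\ln m)=1-o(1)$. By the induction hypothesis, $(Py)_k\ge(1-o(1))\sigma x_*$. So for large $m$ the influence on cell $k$ equals $x_*$, and $y_k\ge Q(x_*)-\delta$. Only $o(m^2)$ copies were given away, so the bound follows. ∎

*Proof.* (of Proposition 4) We need the following lemma. Informally, a process on $P$ that needs a minimum amount of influence to grow cannot multiply its initial mass by more than a constant in $m^{b^2/10}$ steps.

**Lemma 3.** *Fix $b\in(0,1]$. Let $m$ be large and $1\le T\le m^{b^2/10}$. Let $a$ and $z^0\le z^1\le\dots\le z^T$ be vectors in $[0,1]^m$ with $z^0\le a$. Suppose that, whenever $t\ge1$ and $z^t_k>a_k$,*
$$(Pz^{t-1})_k\ge\max\{b,\ z^t_k-a_k\}-b^2/8.\tag{9}$$
*Then $\sum_kz^T_k\le(6/b^2)\sum_ka_k$.*

*Proof.* Write $z=z^T$, $\Delta^0=z^0$ and $\Delta^t=z^t-z^{t-1}$. Let $\|\cdot\|$ be the Euclidean norm, and set
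$$\Phi=\sum_{s<t}\langle\Delta^t,P\Delta^s\rangle=\sum_{t\ge1}\langle\Delta^t,Pz^{t-1}\rangle,\qquad\Phi'=\sum_{s<t}\langle\Delta^t,P^{\top}\Delta^s\rangle.$$
We bound $\Phi$ from above and from below.

All entries are non-negative and $P$ has row and column sums at most $1$, so
$$\Phi+\Phi'\le\langle z,Pz\rangle\le\|z\|^2.$$
Hilbert's inequality (see [12]) states that the matrix with entries $1/(k-l)$ off the diagonal and $0$ on it has operator norm at most $\pi$. Hence $P-P^\top$ has operator norm at most $\pi/H_m$.

We now use the dyadic splitting of Rademacher and Menshov. Pad the sequence $\Delta^0,\dots,\Delta^T$ with zeros to length $2^J$, where $J=\lceil\log_2(T+1)\rceil$. For each pair $s<t$, exactly one dyadic interval has $s$ in its left half and $t$ in its right half. Let $\Delta^-$ and $\Delta^+$ be the sums of the increments over the two halves of such an interval. Its contribution to $\Phi-\Phi'$ is
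$$\langle\Delta^+,(P-P^\top)\Delta^-\rangle\le\frac{\pi}{2H_m}\big(\|\Delta^-\|^2+\|\Delta^+\|^2\big).$$
At each of the $J$ scales, the vectors $\Delta^\pm$ are non-negative and sum to $z$, so their squared norms sum to at most $\|z\|^2$. Moreover $J\le\frac{b^2}{10}\log_2m+1\le\frac{b^2}{2\pi}H_m$ for large $m$. Therefore $\Phi-\Phi'\le\frac{b^2}4\|z\|^2$, and
$$\Phi\le\Big(\frac12+\frac{b^2}8\Big)\|z\|^2.\tag{10}$$

For the lower bound let $r_k=(z_k-a_k)_+$. For each $h\in(0,r_k]$ there is a unique $t\ge1$ with $z^{t-1}_k<a_k+h\le z^t_k$. For this $t$, (9) gives $(Pz^{t-1})_k\ge h+(b-h)_+-b^2/8$. Hence
$$\sum_{t\ge1}\Delta^t_k\,(Pz^{t-1})_k\ \ge\int_0^{r_k}\Big(h+(b-h)_+-\frac{b^2}8\Big)dh\ \ge\ \frac{r_k^2}2+\frac{3b^2}8r_k.\tag{11}$$
The last step holds because $r\mapsto\int_0^r(b-h)_+\,dh$ is concave, vanishes at $0$, and equals $b^2/2$ at $1$.

Since $0\le z_k-r_k\le a_k$ and $z_k\le1$, we have both $z_k^2\le r_k^2+2a_k$ and $z_k^2\le r_k+a_k$. Summing (11) over $k$ and comparing with (10), we get
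$$\frac{3b^2}8\sum_kr_k\le\sum_ka_k+\frac{b^2}8\sum_k(r_k+a_k).$$
Thus $\sum_kr_k\le\frac9{2b^2}\sum_ka_k$, and the lemma follows from $z_k\le r_k+a_k$. ∎

Fix a strategy $(A,p)$. If $p<1-\epsilon$, the revenue is at most $(1-\epsilon)n\le Nm^2+1$, which suffices because $y_*>0$. So assume $p\ge1-\epsilon$. The hub and the fans pay at most $Nm^2+1$. It remains to show that the cells pay at most $(y_*-\Omega(1))m^2$. Let $a_k$ be the fraction of cell $k$ that lies in $A$.

*Many gifts: $\sum_ka_k\ge\alpha m$.* The influence on a cell never exceeds $x_*$, so each of its members outside $A$ buys with probability at most $Q(x_*+\epsilon)$. The cells therefore pay at most $(1-\alpha)Q(x_*+\epsilon)m^2$, which suffices by (8).

*Few gifts: $\sum_ka_k<\alpha m$.* Suppose the valuations are typical and $\delta\le b^2/16$. Let $y^t_k$ be the fraction of cell $k$ in $A_t$, and let $z^t_k=(y^t_k-y_0)_+$. Then $z^0\le a$, and we claim that (9) holds.

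Fix $k$ and $t\ge1$, and put $s=(Pz^{t-1})_k$. We have $(Py^{t-1})_k\le\min\{1,\ y_0+s\}$. Since $\sigma\ge1$, the influence on cell $k$ up to round $t$ is at most $(y_0+s)/\sigma+\epsilon$. Since $p\ge1-\epsilon$,
$$y^t_k\le a_k+Q(\xi)+\delta,\qquad\text{where }\xi=(y_0+s)/\sigma+2\epsilon.$$
If $\xi\le x_0$, then $Q(\xi)+\delta\le y_0$, so $z^t_k\le a_k$. Thus $z^t_k>a_k$ forces $\xi>x_0$. In that case (7) and (8) give both
$$s>2b-2\sigma\epsilon\ge b\qquad\text{and}\qquad z^t_k-a_k\le\sigma\xi+\delta-y_0\le s+b^2/8.$$
This proves (9).

Lemma 3 now gives $\sum_kz^T_k\le6\alpha m/b^2=bm$. Hence, by (7),
$$\sum_ky^T_k\le(y_0+b)\,m\le(y_*-b)\,m.$$
Atypical valuations contribute $o(m^2)$ in expectation, so the cells pay at most $(y_*-b+o(1))m^2$ before the deadline. ∎
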